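# 1-Pass Estimation of Cascades of Symmetric Norms in Insertion-Only Streams with Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

A *cascade* is a norm on $\mathbb{R}^n$ computed by a tree with weighted coordinates at the leaves and an arbitrary symmetric norm at each internal node. For every cascade $X$ of constant depth we determine, up to $\mathrm{polylog}\, n$ factors, the space needed to approximate $X$ on a stream of insertions. For each approximation factor $\alpha\ge2$ it is $1+\kappa(X)/\alpha^2$, where $\kappa(X)$ is the square of the 2-concavity constant of $X$. For a $(1+\varepsilon)$-approximation, $\kappa(X)\,\mathrm{poly}(\varepsilon^{-1}\log n)$ bits suffice. The algorithm makes one pass, and the lower bound holds for any constant number of passes. We assume that the weights and the stream length are polynomially bounded, and we bound space but not time.

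The main tool is a sampling procedure that uses the inner norms as black boxes. It shows that a symmetric norm of arbitrary monotone norms can be approximated in polylogarithmic space, on insertion-only streams, whenever each of these norms can. It also gives $L_2$ block heavy hitters and relative-error block sampling for such inner norms.

## 1 Introduction

Many statistics of a data stream are computed in stages. The data is grouped, each group is summarized by a norm, the summaries are grouped again, and so on. The one-stage problem goes back to Alon, Matias, and Szegedy [1], and Błasiok *et al.* [8] determined its space complexity for every symmetric norm, up to polylogarithmic factors.

Cormode and Muthukrishnan [12] introduced the two-stage problem. For two levels of $L_p$ norms, and streams with deletions, it was studied by Jayram and Woodruff [18], by Monemizadeh and Woodruff [21] as an application of $L_p$-sampling, and by Andoni, Krauthgamer, and Onak [3]. Large approximation factors are considered in [19]. In this paper we allow any constant number of stages and any symmetric norms, on streams without deletions.

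In the *insertion-only model*, a vector $x\in\mathbb{Z}^n$ starts at $0$, and each of at most $m$ updates adds $1$ to a coordinate. We write $x^t$ for the vector after $t$ updates. An *$\alpha$-approximation* for a norm $X$ outputs a number in $[X(x)/\alpha,\,X(x)]$ with probability at least $2/3$. Its space is the number of bits kept between updates, including stored random bits. The description of $X$ is not charged. We assume throughout that $1\le X(e_c)\le W$ for each standard basis vector $e_c$, and that $W$ and $m\ge4n^3W$ are fixed polynomials in $n$.

Operations on vectors are coordinatewise. A norm is *monotone* if $|x|\le|x'|$ implies $X(x)\le X(x')$. It is *symmetric* if it is also invariant under permutations of the coordinates. Symmetric norms are scaled so that $Y(e_1)=1$. Given monotone norms $X_1,\dots,X_r$ on disjoint *blocks* $x_{(1)},\dots,x_{(r)}$ of $x$, and a monotone norm $Y$ on $\mathbb{R}^r$, we write $Y(X_1,\dots,X_r)$ for the norm
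$$x\mapsto Y\big(X_1(x_{(1)}),\dots,X_r(x_{(r)})\big).$$
A *cascade of depth $0$* is a norm $w|x_c|$ on one coordinate. A *cascade of depth $D$* is a norm $Y(X_1,\dots,X_r)$, where $Y$ is symmetric and the $X_i$ are cascades of depth less than $D$. The $X_i$ may all be different.

For a monotone norm $X$, let $\kappa(X)$ be the least $\kappa$ such that
$$\sum_j X(v_j)^2\le\kappa\cdot X\Big(\big(\textstyle\sum_j v_j^2\big)^{1/2}\Big)^2$$
for all finite families of vectors $v_j$. This is the square of the 2-concavity constant of $X$ [20]. Our main result is that this number governs the space.

**THEOREM 1.1.** *Let $X$ be a cascade of depth $D\ge1$. On insertion-only streams, $X$ has*

1. *for each $\varepsilon\in(0,1)$, a 1-pass $(1+\varepsilon)$-approximation using $\kappa(X)\,(D\varepsilon^{-1}\log n)^{O(D)}$ bits;*
2. *for each $\alpha\ge2$, a 1-pass $\alpha$-approximation using $(1+\kappa(X)/\alpha^2)\,(D\log n)^{O(D)}$ bits.*

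The matching bound follows from the usual reduction from multiparty set disjointness [1, 5, 8].

**THEOREM 1.2.** *For every monotone norm $X$ and $\alpha\ge1$, a $p$-pass $\alpha$-approximation for $X$ on insertion-only streams uses $\Omega\big(\kappa(X)/(p\alpha^2\log^4n)\big)$ bits.*

Thus, up to logarithmic factors, disjointness is the only obstruction for cascades of constant depth, and a constant number of extra passes does not help. The two bounds stay within a factor $n^{o(1)}$ as long as $D=o(\log n/\log\log n)$.

At depth one, a bound of this strength holds even with deletions [8]. From depth two on it does not. The norm $L_2(L_1)$ of an $n\times n$ matrix has $\kappa=1$, yet it needs $\Omega(\sqrt n)$ bits when deletions are allowed [18]. The algorithms of [3] are linear sketches, and their space depends on the Rademacher type of the inner norm. Our algorithm is not a linear sketch, and type plays no role in it.

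If a polynomial loss is acceptable, the inner norms need no structure beyond monotonicity.

**THEOREM 1.3.** *Let $Y$ be symmetric. Let $X_1,\dots,X_r$ be monotone norms, each having a 1-pass $\alpha$-approximation in $S$ bits on insertion-only streams. Then, for $\varepsilon\in(0,1)$, the norm $Y(X_1,\dots,X_r)$ has a 1-pass $(1+\varepsilon)\alpha$-approximation on such streams in $\kappa(Y)\,\mathrm{poly}(\alpha S\varepsilon^{-1}\log n)$ bits.*

By Theorem 1.2, $\kappa(Y)$ is at most $O(\log^4 n)$ times the space of any constant-factor algorithm for $Y$. So constant-factor approximability in polylogarithmic space is preserved by composition with a symmetric outer norm that has it. We do not know whether this holds for every monotone outer norm, or whether Theorem 1.1 needs an exponential dependence on $D$.

## 2 Applications

All streams in this section are insertion-only.

**2.1 Cascaded Norms:** Suppose all nodes at level $j$ carry the same symmetric norm $Y_j$. Lemma 3.1 below gives $\kappa(X)\le\prod_j\kappa(Y_j)$, with equality at a tensor product of extremal vectors. So the space complexities of the levels multiply, and their order is irrelevant.

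For $L_p$ on $\mathbb{R}^d$ we have $\kappa=1$ if $p\le2$, and $\kappa=d^{1-2/p}$ if $p\ge2$. This gives the following.

**THEOREM 2.1.** *For constant $D$ and $\varepsilon$, and any $p_1,\dots,p_D\in[1,\infty]$, the space needed to $(1+\varepsilon)$-approximate $L_{p_1}(L_{p_2}(\cdots L_{p_D}))$ on an $n_1\times\dots\times n_D$ array is $\prod_j n_j^{\max\{0,\,1-2/p_j\}}$, up to factors polylogarithmic in the size of the array.*

For example, $L_2(L_1(L_2(L_1)))$ takes polylogarithmic space. The space for $L_2(L_1(L_\infty))$ is essentially the innermost dimension.

**2.2 Block Heavy Hitters:** The block heavy hitters of [2, 21] are rows that carry a large share of the total $F_p$ mass. We obtain an $L_2$ guarantee, like that of CountSketch [11], for any monotone inner norms that can be streamed. Put $f_i=X_i(x_{(i)})$.

**THEOREM 2.2.** *Let the $X_i$ be as in Theorem 1.3. Given $H>0$ and $B\ge1$ with $\sum_i\min\{1,(f_i/H)^2\}\le B$, a 1-pass algorithm using $B\cdot\mathrm{poly}(\alpha S\log n)$ bits returns, with probability $1-n^{-C}$, estimates $\tilde f_i\in[(f_i-H)/\alpha,\,f_i]$ for all $i$.*

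Here and below, $C$ is an arbitrarily large constant. Trying all powers of two for $H$ and keeping the largest estimates gives $H\le\phi\|f\|_2$ in $\phi^{-2}\mathrm{poly}(\alpha S\log n)$ bits.

**2.3 Sampling Blocks:** For $q\in[1,2]$, the relative-error guarantee of [21] remains achievable when each coordinate is replaced by a norm of a block.

**THEOREM 2.3.** *Let $q\in[1,2]$, and let each $X_i$ be a monotone norm with a 1-pass $(1+\varepsilon)$-approximation in $S$ bits. For $x\ne0$, a 1-pass algorithm using $\mathrm{poly}(S\varepsilon^{-1}\log n)$ bits outputs each $i$ with probability $(1\pm O(\varepsilon))\,f_i^q/\sum_jf_j^q\pm n^{-C}$.*

Theorems 2.2 and 2.3 are proved in Section 4.

**2.4 Overlapping Groups and Non-Symmetric Gates:** A *formula* is a tree of monotone norms in which a coordinate may label many leaves.

**THEOREM 2.4.** *Let $X$ be computed by a formula of polynomial size and constant depth $D$, each of whose gates embeds linearly into $\ell_1$ with distortion $\Delta\le\mathrm{poly}(n)$. Then $X$ has a 1-pass $O(\Delta^D)$-approximation in $\mathrm{polylog}\,n$ bits.*

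*Proof.* Let $Y$ be a gate. By [22], there is a matrix $T$ with polynomially many rows such that $Y(b)\le\|Tb\|_1\le2\Delta Y(b)$. Average this over the signs of the coordinates of $b$. By Khintchine's inequality,
$$Y'(b)=\sum_k\Big(\sum_iT_{ki}^2b_i^2\Big)^{1/2}$$
lies between $Y(b)$ and $O(\Delta)Y(b)$.

Replace each gate $Y$ by $Y'$, unfold the result into a tree, and push the weights to the leaves. We get a cascade of depth $2D$ with $n'=\mathrm{poly}(n)$ leaves and polynomially bounded weights. Its gates are $L_1$ and $L_2$, so $\kappa=1$. Deleting the leaves of weight below $1/(2n')$ loses at most $\|x\|_\infty/2\le X(x)/2$. Now rescale, send each update to all leaves labeled by its coordinate, and apply Theorem 1.1. ♣

Andoni, Krauthgamer, and Razenshteyn [4] show that a $d$-dimensional norm whose distances can be sketched with $s$ bits and approximation $\alpha$ has $\Delta=O(s\alpha\log d)$. So Theorem 2.4 gives a polylogarithmic approximation whenever all gates have such sketches with polylogarithmic $s$ and $\alpha$.

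## 3 1-Pass Estimation of Cascades

**3.1 Proof Overview.** We use induction on the depth. At the root we follow the level-set method of Indyk and Woodruff [15], in the form used for symmetric norms in [8]. That is, we subsample the blocks and count the heavy ones that survive. Two new difficulties arise.

The first is finding the heavy blocks. We can measure a block by running the inner algorithm on it, but only for a few blocks at a time, and only from the moment we choose it. So a heavy block must be chosen before much of its mass has arrived.

For single coordinates this is done by sample-and-hold [13] and its refinements [9, 10]. The closest to our method is that of Jayaram, Woodruff, and Zhou [16], who let counters compete only with counters of similar age. These algorithms sample updates uniformly. That is not enough here, because a block of norm $h$ may consist of $h$ updates or of $h^2$.

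We instead let updates create *tokens*, which advance one stage each time the norm of the updates following them doubles. A token that sees many later tokens in its own stage is likely to die. This thinning, in the spirit of Frostman's lemma, ties the number of tokens to the norm of the block. It depends only on the future of each token, so it can be simulated from any starting point.

The second difficulty is paying for $\kappa$ only once. If tokens measured the norms $X_i$ themselves, we would pay $\kappa(X_i)$ in the number of blocks held and again for measuring each of them. So tokens measure a larger norm $\widehat X_i$, which has $\kappa=1$ and is therefore cheap. We evaluate $X_i$ itself only to an additive error $H$, with memory that grows like $(\widehat X_i/H)^2$. These costs add up correctly because the operation $X\mapsto\widehat X$ commutes with composition.

**3.2 The Complete Proof.** Put $N=mW$. Every norm below takes a value in $[1,N]$ on any nonempty set of updates. *With high probability* means with probability at least $1-N^{-C}$. To *amplify* an algorithm is to take the median of $O(\log N)$ independent copies. We assume that approximation factors and $1/\varepsilon$ are at most $N$, since otherwise we can afford to store $x$.

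We use two known facts.

**FACT 3.1.** ([6]) *If $\xi$ is a sum of $k$-wise independent $[0,1]$-valued variables, $k\ge4$ is even, and $\mu=\mathbf{E}\xi$, then $\Pr[|\xi-\mu|\ge A]\le8((k\mu+k^2)/A^2)^{k/2}$.*

In particular, for $k=\Theta(\log N)$ and $Q=8k/\varepsilon^2$, with high probability
$$|\xi-\mu|\le\varepsilon\max\{\mu,Q\}.\tag{3.1}$$

**FACT 3.2.** (Ky Fan; see [7]) *Let $y,y'\ge0$. If for each $k$ the sum of the $k$ largest entries of $y$ is at least that of $y'$, then $Y(y)\ge Y(y')$ for every symmetric norm $Y$.*

**3.2.1 The envelope.** For a monotone norm $X$, define
$$\widehat X(x)=\sup\Big\{\big(\textstyle\sum_jX(v_j)^2\big)^{1/2}:\ v_j\ge0,\ \sum_jv_j^2\le x^2\Big\},$$
where the families $(v_j)$ are finite. This is the standard 2-concave renorming of $X$ [20], and $\kappa(X)=\max_{x\neq0}\widehat X(x)^2/X(x)^2$.

**LEMMA 3.1.**

1. *$\widehat X$ is a monotone norm with $\widehat X\ge X$ and $\widehat X(e_c)=X(e_c)$. It is symmetric if $X$ is.*
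2. *If $\sum_jv_j^2\le x^2$, then $\sum_j\widehat X(v_j)^2\le\widehat X(x)^2$. Hence $\widehat X$ is its own envelope, and $\widehat X(u)^2+\widehat X(v)^2\le\widehat X(u+v)^2$ for $u,v\ge0$.*
3. *If $X=Y(X_1,\dots,X_r)$, then $\widehat X=\widehat Y(\widehat X_1,\dots,\widehat X_r)$. Hence $\kappa(X)\le\kappa(Y)\max_i\kappa(X_i)$.*

*Proof.* Writing $v_j=a_j|x|$ shows that $\widehat X$ is the supremum of the monotone seminorms $x\mapsto(\sum_jX(a_jx)^2)^{1/2}$, over $a_j\ge0$ with $\sum_ja_j^2\le1$. Each is at most $X(e_c)$ at $e_c$, and $X$ is one of them. This gives part 1. For part 2, take an admissible family for each $v_j$. Their union is admissible for $x$.

For part 3, put $g_i=\widehat X_i(x_{(i)})$, and ignore blocks that are zero. If $(v_j)$ is admissible for $x$, then the vectors of block norms of the $v_j$ are admissible for $g$. Hence $\widehat X(x)\le\widehat Y(g)$.

Conversely, for each $i$ take a family $(v^i_j)_j$ of nonzero vectors admissible for $x_{(i)}$. Put
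$$\gamma_i^2=\sum_jX_i(v^i_j)^2,\qquad p^i_j=X_i(v^i_j)^2/\gamma_i^2.$$
Take nonnegative $a_k\in\mathbb{R}^r$ with $\sum_ka_k^2\le1$. For a tuple $\mathbf j=(j_1,\dots,j_r)$, let $p_{\mathbf j}=\prod_ip^i_{j_i}$. Let $v_{k,\mathbf j}$ be the vector whose $i$-th block is
$$a_k(i)\,\big(p_{\mathbf j}/p^i_{j_i}\big)^{1/2}\,v^i_{j_i}.$$
These vectors are admissible for $x$, and $X(v_{k,\mathbf j})^2=p_{\mathbf j}\,Y(a_k\gamma)^2$. Therefore $\widehat X(x)^2\ge\sum_kY(a_k\gamma)^2$. Take the supremum over the $a_k$ and let $\gamma\to g$. ♣

**3.2.2 Tokens in a single block.** Suppose that each $\widehat X_i$ has a $\lambda$-approximation in $S$ bits. Fix a threshold $H\in[1,N]$ and one block $i$, and number the updates of this block consecutively. We first describe an *ideal process*, with no limit on memory.

For an interval $I$ of these updates, let $g(I)$ be the $\widehat X_i$-norm of their sum. Let $g_i$ be this norm for the whole block. By Lemma 3.1, $g$ is monotone and subadditive, and $g^2$ is superadditive on disjoint intervals.

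Each update $t$ launches a *meter*, which is an independent amplified copy of the $\lambda$-approximation run on updates $t,t+1,\dots$. Put $T_0(t)=t$. For $j\ge1$, let $T_j(t)$ be the first time the meter reads at least $2^j$, or $\infty$ if it never does. With high probability all meters of all blocks are correct at all times. We fix the meters' coins so that this holds. Then
$$g[t,T_j(t)]\ge2^j\ \text{ if }T_j(t)<\infty,\qquad\quad g[t,s]\ge\lambda2^j\ \Rightarrow\ T_j(t)\le s.\tag{3.2}$$

Let $K=\Theta(\log^3N)$ be a sufficiently large integer, and put
$$L=1+\lceil\log_2(mK(1+\log_2N))\rceil,\qquad M_j=2^j\big(1+2\lambda j(L+2)\big).$$
Let $J$ be the largest integer with $M_J\le H$. Put $\rho_j=2^{j-J}$ and $\Lambda=4KL$.

Update $t$ creates $K$ tokens in each stage $j\in\{0,\dots,J\}$ for which $T_j(t)=t$. There are at most $2^{L-1}$ tokens. We order them by birth time $b(z)$, breaking ties in a fixed way, and write $T_j(z)=T_j(b(z))$. Each token draws independent uniform numbers $u_0(z),\dots,u_{J-1}(z)\in[0,1]$.

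Let $Z_j$ be the set of tokens that ever enter stage $j$, either by birth or by promotion. A token of $Z_j$ enters at time $T_j(z)$. Define
$$\mathrm{rank}_j(z,s)=\#\{z'\in Z_j:\ z'\succeq z,\ T_j(z')\le s\}.$$
For $j<J$, say that $z\in Z_j$ *passes at time* $s\ge T_j(z)$ if
$$u_j(z)\le\min\{1/2,\ 4K/\mathrm{rank}_j(z,s)\}.$$

- The token is *live in stage $j$* at time $s$ if $T_j(z)\le s<T_{j+1}(z)$ and it passes at time $s$.
- It is *promoted* to $Z_{j+1}$ if $T_{j+1}(z)<\infty$ and it passes at time $T_{j+1}(z)$.
- It is a *leader* if $u_{j'}(z)\le1/2$ for all $j'$ from its birth stage to $J-1$.

Ranks only grow, so a token that passes at some time also passed at all earlier times in that stage. Leaders can be recognized at birth, and every token in $Z_J$ is a leader. The set $Z_j$ and its ranks are determined by the variables $u_0,\dots,u_{j-1}$.

**LEMMA 3.2.** *Fix a time $s$ and a stage $j<J$. With high probability at most $2\Lambda$ tokens are live in stage $j$ at time $s$. The expected number of leaders among them is at most $2\rho_j\Lambda$.*

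*Proof.* Condition on $u_0,\dots,u_{j-1}$. The tokens of $Z_j$ with $T_j(z)\le s$ have distinct ranks and pass independently. So the expected number of live tokens is at most $\sum_{k\le2^{L-1}}4K/k\le\Lambda$, and a Chernoff bound gives the first claim. A live token is a leader exactly when $u_{j+1},\dots,u_{J-1}\le1/2$, which has probability $2\rho_j$. ♣

**LEMMA 3.3.** *For $j<J$, the expected number of leaders in $Z_j$ is at most $3\Lambda\rho_j\,(g_i/2^j)^2$.*

*Proof.* Cut the updates, from left to right, into shortest segments with $g\ge2^j$ and a remainder with $g<2^j$. There are at most $(g_i/2^j)^2$ segments, since $g^2$ is superadditive.

If $z\in Z_j$, then $g[b(z),T_j(z)]\ge2^j$ by (3.2). So this interval contains the last update $e$ of some segment. Either $z$ is born at $e$ in a stage $j'\le j$, or it is live at time $e-1$ in a stage $j'<j$. For a fixed $e$, Lemma 3.2 bounds the expected number of such leaders by
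$$\sum_{j'\le j}K\rho_{j'}+\sum_{j'<j}2\rho_{j'}\Lambda\le3\Lambda\rho_j.\qquad♣$$

The next lemma shows that thinning never removes too much. A token can be thinned only by a crowd, and some nearby crowd leaves many survivors.

**LEMMA 3.4.** *With high probability, every interval $I$ with $g(I)\ge M_J$ contains both $b(z)$ and $T_J(z)$ for some $z\in Z_J$.*

*Proof.* The case $J=0$ is immediate. Otherwise put $K_j=K(1-\frac1{2J})^j\ge K/2$. We show by induction on $j$ that every interval $I$ with $g(I)\ge M_j$ contains $b(z)$ and $T_j(z)$ for at least $K_j$ tokens of $Z_j$. This holds for $j=0$.

For the inductive step, fix values of $u_0,\dots,u_{j-1}$ for which the claim holds at stage $j$. Put $h=2\lambda2^j$, so that $M_{j+1}=2M_j+2h(L+2)$. Let $g(I)\ge M_{j+1}$.

If some single update of $I$ has $g\ge h$, then by (3.2) it creates $K$ tokens in stage $j+1$, and we are done. Assume there is no such update. Split $I$ into consecutive intervals $I_1,I_2,I_3$, where $I_1$ and then $I_2$ are as short as possible subject to $g\ge M_j$. Each of the two has $g<M_j+h$. By subadditivity the split exists, and $g(I_3)>2h(L+1)$. Let $F$ be the set of at least $2K_j$ tokens that the inductive hypothesis provides in $I_1$ and $I_2$.

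For $z\in Z_j$ born in $I$, let $\mathrm{room}(z)=g[b(z),\max I]$, and define the *crowd*
$$\mathcal C(z)=\{z'\in Z_j:\ z'\succeq z,\ T_j(z')\le T_{j+1}(z)\}.$$
Suppose $\mathrm{room}(z)\ge h$. Then (3.2) gives $T_{j+1}(z)\in I$ and $g[b(z),T_{j+1}(z)]<2h$. This has two consequences.

- The token $z$ is promoted within $I$ with probability $\min\{1/2,\,4K/|\mathcal C(z)|\}$, independently of the other tokens.
- Every $z'\in\mathcal C(z)$ is born in $[b(z),T_{j+1}(z)]$, and so $\mathrm{room}(z')>\mathrm{room}(z)-2h$.

Every token of $F$ has room greater than $2h(L+1)$. There are now two cases.

*Case 1: $|\mathcal C(z)|\le8K$ for all $z\in F$.* Each token of $F$ is promoted with probability $1/2$. At least $K_{j+1}$ of them are promoted, except with probability $\exp(-K/(16J^2))$.

*Case 2: $|\mathcal C(z_0)|>8K$ for some $z_0\in F$.* As long as possible, choose $z_{k+1}\in\mathcal C(z_k)$ with $|\mathcal C(z_{k+1})|>2|\mathcal C(z_k)|$. This stops at some $z_k$ with $k<L$. Each step costs less than $2h$ of room, so every member of $\mathcal C(z_k)$ has room at least $2h$.

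Put $c=|\mathcal C(z_k)|>8K$. Every member of $\mathcal C(z_k)$ has a crowd of size at most $2c$, and so is promoted within $I$ with probability at least $2K/c$. Hence at least $K$ members are promoted, except with probability $e^{-K/4}$.

A union bound over the $J$ stages and the at most $m^2$ intervals completes the proof. ♣

**3.2.3 Holding the heavy blocks.** We now run this process on all blocks, with independent coins and limited memory. Let $g_i(t)=\widehat X_i(x^t_{(i)})$, where $t$ counts the updates of the whole stream.

The algorithm maintains a set of updates called *starts*. An update can become a start only when it arrives, and a deleted start never returns. We may therefore attach to each start another streaming algorithm, which reads that block's updates from the start onward.

**PROPOSITION 3.1.** *Suppose each $\widehat X_i$ has a $\lambda$-approximation in $S$ bits, and let $H>0$. Let $B_t\ge1$ be a nondecreasing sequence, fixed in advance and revealed with the updates, such that*
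$$\sum_i\min\{1,(g_i(t)/H)^2\}\le B_t\quad\text{for all }t.$$
*There is a 1-pass algorithm for which the following hold with high probability, where $P=\mathrm{poly}(\lambda\log N)$.*

1. *At each time $t$ it uses at most $PB_tS$ bits and has at most $PB_t$ starts, with at most $P$ in any block.*
2. *At the end, every block with $g_i\ge H$ has a start such that the block's updates before that start have $\widehat X_i$-norm less than $H$.*

If $H>N$ there is nothing to do. If $H<1$ we may replace it by $1$, since a set of updates of norm less than $1$ is empty. We replace $B_t$ by $\min\{B_t,n\}$ rounded up to a power of two, so that it takes $O(\log N)$ values. Put
$$\Gamma=(H/2^J)^2=O(\lambda^2\log^4N),$$
and let $A=\Theta(\Lambda^2\Gamma\log^2N)$ be a sufficiently large integer. The hypothesis gives
$$\sum_i\min\{1,(g_i(t)/2^J)^2\}\le\Gamma B_t.\tag{3.3}$$

> **Hold**$(H,(B_t))$. On update $t$, in block $i$:
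>
> 1. Create the update's meter and tokens, and feed the update to the stored meters of block $i$.
> 2. For $j=0,\dots,J-1$ in turn, update the ranks and perform the promotions of block $i$.
> 3. If a leader that has never been evicted reaches stage $J$, and block $i$ has no *permanent start*, make its birth update the permanent start. Discard the tokens that are not live, and the meters that no stored token uses.
> 4. Queue $j$ consists of the never-evicted leaders, from all blocks, that are live in stage $j$. While it has more than $2AB_t$ members, *evict* one that entered earliest. An evicted leader continues as an ordinary token.
> 5. Discard all tokens and meters of every block that has no queued leader.
>
> The starts are the permanent starts and the birth updates of queued leaders.

Each stored token $z$ keeps, for every stage, a count of the tokens $z'\succeq z$ that have entered that stage. If $z$ is stored, then step 5 has not cleared its block since its birth, so all such $z'$ have been simulated. The fate of $z$ depends only on these tokens. Hence stored tokens behave exactly as in the ideal process. It suffices to keep $O(\log N)$ bits of each $u_j(z)$, since with high probability this changes no comparison.

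Let $\mathcal E$ be the event that the bound $2\Lambda$ of Lemma 3.2 holds for all blocks, stages, and times. It occurs with high probability.

**LEMMA 3.5.** *For each block $i$, the probability that $\mathcal E$ occurs and some leader of block $i$ is evicted is at most $1/10$.*

*Proof.* Fix a stage $j<J$ and a value $\beta$ of the sequence $B_t$. Let $\tau$ be the last time with $B_\tau=\beta$. Call a block $i'$ *small* if $i'\ne i$ and $g_{i'}(\tau)<2^J$. By (3.3), at most $\Gamma\beta+1$ blocks are not small. On $\mathcal E$, they have at most $2\Lambda(\Gamma\beta+1)\le A\beta$ members in queue $j$.

List in time order all entries of leaders of small blocks into stage $j$, up to time $\tau$, in the ideal process. *Mark* the time of every $(A\beta)$-th entry. Apply Lemma 3.3 to the first $\tau$ updates. Together with (3.3), it bounds the expected number of marks by
$$\frac1{A\beta}\cdot\frac{3\Lambda}{\rho_j}\sum_{i'\text{ small}}\Big(\frac{g_{i'}(\tau)}{2^J}\Big)^2\le\frac{3\Lambda\Gamma}{A\rho_j}.$$

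Suppose $\mathcal E$ occurs and a leader $z$ of block $i$ is evicted from queue $j$ at a time $t$ with $B_t=\beta$. Then at least $A\beta$ leaders of small blocks entered stage $j$ between the entry of $z$ and time $t$. So $z$ was live in stage $j$ at a marked time.

The marks are independent of the coins of block $i$. By Lemma 3.2, the probability that some leader of block $i$ is live in stage $j$ at a marked time is at most
$$\frac{3\Lambda\Gamma}{A\rho_j}\cdot2\rho_j\Lambda=\frac{6\Lambda^2\Gamma}{A}.$$
Now sum over the $O(\log^2N)$ pairs $(j,\beta)$. ♣

*Proof. [of Proposition 3.1]* There are at most $2JAB_t$ queued leaders. A block with a permanent start has $g_i(t)\ge2^J$, so there are at most $\Gamma B_t$ such blocks. On $\mathcal E$, each block stores at most $2\Lambda J$ tokens. Each token takes $O(S\log N+\log^2N)$ bits, including its meter. This proves part 1.

For part 2, let $g_i\ge H\ge M_J$, and let $I$ be the shortest prefix of the block's updates with $g(I)\ge M_J$. By Lemma 3.4, the first token to reach stage $J$ does so within $I$. If no leader of the block is evicted, the permanent start therefore lies in $I$. The updates before it form a proper prefix of $I$, and so have norm less than $H$.

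By Lemma 3.5, this happens with probability at least $2/3$. Run $O(\log N)$ independent copies and take the union of their starts. ♣

From now on, Hold denotes this repeated version.

**3.2.4 Adding one level.** The induction carries the following property.

**DEFINITION 3.1.** *A monotone norm $X$ is $(\alpha,\lambda,S)$-tractable if it has the following two 1-pass algorithms.*

*(a) A $\lambda$-approximation for $\widehat X$ in $S$ bits.*

*(b) For each $H>0$, an algorithm that receives with the updates a nondecreasing budget $R_t\ge1$, fixed in advance, and keeps at most $SR_t$ bits at time $t$. With probability at least $2/3$, its output $E$ satisfies both of the following:*

- *$E\le X(x)$;*
- *if $R_t\ge(\widehat X(x^t)/H)^2$ for all $t$, then $E\ge X(x)/\alpha-H$.*

We call a budget *sufficient* if it meets the condition in the last line.

**LEMMA 3.6.** *If $X$ has algorithm (b), then for each $s\ge1$ we can compute with high probability, in $O(sS\log^2N)$ bits, a number in $[X(x)/\alpha-2\widehat X(x)/\sqrt s,\ X(x)]$.*

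*Proof.* For each power of two $H\in[1/\sqrt s,\,2N/\sqrt s]$, run the amplified algorithm with the constant budget $s$. Return the largest of $0$ and the outputs. If $x\ne0$, some $H$ lies in $[\widehat X(x)/\sqrt s,\,2\widehat X(x)/\sqrt s]$, and for it the budget is sufficient. ♣

**PROPOSITION 3.2.** *Let $X=Y(X_1,\dots,X_r)$, where $Y$ is symmetric and each $X_i$ is $(\alpha,\lambda,S)$-tractable. For $\varepsilon\le1/20$, the norm $X$ is*
$$\Big(\frac\alpha{1-6\varepsilon},\ \frac\lambda{1-6\varepsilon},\ S\cdot\mathrm{poly}(\alpha\lambda\varepsilon^{-1}\log N)\Big)\text{-tractable.}$$
*The degree of the polynomial is an absolute constant.*

We first construct algorithm (b). The *thresholds* are the powers $\theta$ of $1+\varepsilon$ in $[1,N]$. Let $\nu$ be their number. With $Q$ as in (3.1), put
$$\theta'=\frac{(1-2\varepsilon)\theta}\alpha,\qquad H_\theta=\frac{\varepsilon\theta}\alpha,\qquad\delta=\frac1{64Q(1+\log_2N)},\qquad G=4\Big(\frac{\alpha\nu}{\varepsilon\delta}\Big)^2.$$
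Let $G'=\mathrm{poly}(\alpha\lambda\varepsilon^{-1}\log N)$ be sufficiently large.

> **Level-Estimation**$((R_t))$.
>
> 1. For each threshold $\theta$ and each $\ell\in\{0,\dots,\lceil\log_2r\rceil\}$, run $O(\log N)$ independent *trials* of the following.
>    - (i) Select each block with probability $2^{-\ell}$, using a $\Theta(\log N)$-wise independent hash function. Run Hold$(H_\theta,(GR_t))$ on the selected blocks.
>    - (ii) Attach to each start, in block $i$, amplified copies of algorithms (a) and (b) for $X_i$. Give the latter the error parameter $H_\theta$ and the budget $1+(\lambda V/H_\theta)^2$, where $V$ is the largest reading of the former so far.
>    - (iii) Abandon the trial, with value $0$, if at any time $t$ it needs more than $G'SR_t$ bits.
>    - (iv) At the end, let $c$ be the number of blocks having a start whose algorithm (b) outputs at least $\theta'$. The trial's value is $c$ if $\ell=0$. For $\ell>0$, it is $2^\ell c/(1+\varepsilon)$ if $c\ge2Q$, and $0$ otherwise.
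> 2. Let $n_\theta$ be the largest value of a trial for $\theta$, rounded up.
> 3. For $k\in[r]$, let $y_k=\max\{\theta':n_\theta\ge k\}$, or $0$ if there is no such $\theta$. Output $Y(y)$.

Step (iii) enforces the space bound. For the analysis, imagine that the algorithms of step (ii) are launched at every update, with independent coins. The budget of a copy of (b) is independent of that copy's own coins. So with high probability all these copies meet their guarantees at all times, and we assume that they do. In particular, all their budgets are sufficient.

Put $f_i=X_i(x_{(i)})$ and $b_\theta=\#\{i:f_i\ge\theta\}$. Let $\varphi(b)$ be the $Y$-norm of a zero-one vector with $b$ ones. Averaging over subsets shows that $\varphi(b')\ge(b'/b)\varphi(b)$ for $b'\le b$.

**LEMMA 3.7.** *For any budget, with high probability $Y(y)\le Y(f)$.*

*Proof.* A block counted in step (iv) has $f_i\ge\theta'$. Let $\xi\ge c$ be the number of selected blocks with $f_i\ge\theta'$, and let $\mu=\mathbf E\xi$. If $c\ge2Q$, then (3.1) forces $\mu\ge Q$ and $\xi\le(1+\varepsilon)\mu$. Hence $n_\theta\le\#\{i:f_i\ge\theta'\}$ for every $\theta$. It follows that $y_k$ is at most the $k$-th largest entry of $f$. ♣

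Call a threshold $\theta$ *significant* if $\theta\varphi(b_\theta)\ge H/\nu$.

**LEMMA 3.8.** *If the budget is sufficient, then with high probability $n_\theta\ge(1-2\varepsilon)b_\theta$ for every significant $\theta$.*

*Proof.* Fix a significant $\theta$ and put $b=b_\theta$. If $b<8Q$, take $\ell=0$. Otherwise take $\ell$ with $4Q\le2^{-\ell}b<8Q$. Consider one trial for $(\theta,\ell)$. We claim that with probability at least $3/4$,
$$\sum_{i\text{ selected}}(g_i(t)/H_\theta)^2\le GR_t\quad\text{for all }t.\tag{3.4}$$

Fix $t$, and put $\sigma=\widehat X(x^t)/H$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the numbers $g_i(t)$ in sorted order. By Lemma 3.1 and the significance of $\theta$,
$$\widehat Y(\gamma)=\sigma H\le\sigma\nu\theta\varphi(b).$$
Put $b'=\lceil\delta b\rceil$, and cut $\gamma$ into consecutive groups of $b'$ entries. The $j$-th full group has $Y$-norm at least $\gamma_{jb'}\varphi(b')$. The groups have disjoint supports, so they form an admissible family for $\gamma$. Therefore
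$$\sum_{k\ge b'}\gamma_k^2\le b'\sum_{j\ge1}\gamma_{jb'}^2\le\frac{b'\,\widehat Y(\gamma)^2}{\varphi(b')^2}\le\frac{b\,(\sigma\nu\theta)^2}\delta.$$

The probability that one of the top $b'-1$ blocks is selected is at most $2^{-\ell}\delta b\le8Q\delta$. By Markov's inequality, the other selected blocks have $\sum g_i(t)^2\le(\sigma\nu\theta/\delta)^2$, except with probability $8Q\delta$.

Apply this at the last time $t$ at which $\widehat X(x^t)$ lies in each dyadic range. There are at most $1+\log_2N$ such times, so the total failure probability is at most $1/4$. By monotonicity, the bound then holds at all times with an extra factor of $4$. Since $\sigma^2\le R_t$, this proves (3.4).

Assume (3.4). Then Proposition 3.1 applies with $B_t=GR_t$. A start in block $i$ has budget at most $1+\lambda^2(g_i(t)/H_\theta)^2$. There are at most $PGR_t$ starts, with at most $P$ in each block. So their budgets total at most $(1+\lambda^2)PGR_t$, and the trial is not abandoned.

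Every selected block with $f_i\ge\theta$ has $g_i\ge H_\theta$. It therefore has a start that misses updates of $X_i$-norm less than $H_\theta\le\varepsilon\theta$. The output at this start is at least
$$(1-\varepsilon)\theta/\alpha-H_\theta=\theta',$$
so the block is counted. If $\ell=0$, the trial's value is at least $b$. Otherwise (3.1) gives $c\ge(1-\varepsilon)2^{-\ell}b\ge2Q$, and the value is at least $(1-2\varepsilon)b$.

Each trial thus succeeds with probability at least $2/3$, and with high probability one of them succeeds. ♣

*Proof. [of Proposition 3.2]* Assume the budget is sufficient. Let $f'_i$ be the largest significant threshold that is at most $f_i$, or $0$ if there is none. Then
$$\frac f{1+\varepsilon}\le f'+\sum_{\theta\text{ not significant}}\theta\cdot\mathbf 1[f\ge\theta],$$
and so $Y(f')\ge Y(f)/(1+\varepsilon)-H$.

Let $\tau>0$, and suppose that $f'$ has an entry at least $\tau$. The number of such entries is $b_\theta$, where $\theta$ is the least significant threshold with $\theta\ge\tau$. By Lemma 3.8, at least $(1-2\varepsilon)b_\theta$ entries of $y$ are at least $(1-2\varepsilon)\tau/\alpha$.

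The sum of the $k$ largest entries of a vector $v\ge0$ is $\int_0^\infty\min\{k,\#\{i:v_i\ge\tau\}\}\,d\tau$. Hence Fact 3.2 gives
$$Y(y)\ge\frac{(1-2\varepsilon)^2}\alpha\,Y(f')\ge\frac{1-5\varepsilon}\alpha\,X(x)-H.$$
Together with Lemma 3.7, this establishes (b).

For (a), recall that $\widehat X=\widehat Y(\widehat X_1,\dots,\widehat X_r)$ and that $\widehat Y$ is symmetric. Each $\widehat X_i$ is its own envelope, so it is $(\lambda,\lambda,S)$-tractable, with one algorithm serving as both (a) and (b). By what we just proved, $\widehat X$ has an algorithm (b) with factor $\lambda/(1-5\varepsilon)$. Lemma 3.6 with $s=(2\lambda/\varepsilon)^2$ turns it into a $\lambda/(1-6\varepsilon)$-approximation for $\widehat X$. ♣

*Proof. [of Theorem 1.1]* A counter makes a cascade of depth $0$ be $(1,1,O(\log N))$-tractable. Apply Proposition 3.2 at each level with accuracy $\varepsilon/(24D)$. Then $X$ is $(\alpha_0,\alpha_0,S)$-tractable, where
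$$\alpha_0=\frac1{1-\varepsilon/4},\qquad S=(D\varepsilon^{-1}\log n)^{O(D)}.$$
Write $\kappa=\kappa(X)$, so that $\widehat X\le\sqrt\kappa\,X$.

For part 1, use Lemma 3.6 with $s=64\kappa/\varepsilon^2$. The output is at least $(1-\varepsilon/2)X(x)\ge X(x)/(1+\varepsilon)$.

For part 2, take $\varepsilon=1/2$ and $s=\max\{1,100\kappa/\alpha^2\}$. Let $E$ be the output of Lemma 3.6, and let $V$ be the output of the amplified algorithm (a). Return $\max\{E,V/\sqrt\kappa\}$, which is at most $X(x)$.

- If $\widehat X(x)\le\sqrt s\,X(x)/8$, then $E\ge X(x)/2\ge X(x)/\alpha$.
- Otherwise, $V/\sqrt\kappa\ge\sqrt{s/\kappa}\,X(x)/10\ge X(x)/\alpha$. ♣

## 4 Extensions

**4.1 The Lower Bound:** In $t$-party disjointness, the players hold subsets of $[k]$. Either the sets are pairwise disjoint, or one element lies in all of them and they are otherwise disjoint. Distinguishing these cases with probability $2/3$ requires $\Omega(k/t)$ bits of communication in the blackboard model [14, 17].

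*Proof. [of Theorem 1.2]* Take $x\ge0$ attaining $\kappa(X)$, scale it so that $\max_cX(e_c)x_c=2nW$, and round it down. Rounding changes $\widehat X(x)$ by at most $nW$, which is at most half its value. We obtain an integer vector with
$$\widehat X(x)^2\ge\kappa(X)X(x)^2/4,\qquad U:=\sum_cX(e_c)x_c\le2n^2W.$$
Write $x_F$ for the restriction of $x$ to a set $F$. Let $\Pi$ be the maximum of $\sum_FX(x_F)^2$ over families of disjoint sets. We claim that $\widehat X(x)^2=O(\log^3n)\,\Pi$.

Let $a_j\ge0$ be supported on the support of $x$, with $\sum_ja_j^2\le1$. Put
$$F_{j\ell}=\{c:\ 2^{-\ell-1}<a_j(c)\le2^{-\ell}\}.$$
Since $X(a_jx)\ge\|a_j\|_\infty$, the coordinates with $a_j(c)\le\|a_j\|_\infty/(2U)$ account for at most half of $X(a_jx)$. The others lie in $O(\log n)$ of the sets $F_{j\ell}$. By the triangle and Cauchy–Schwarz inequalities,
$$\sum_jX(a_jx)^2\le O(\log n)\sum_{j,\ell}4^{-\ell-1}X(x_{F_{j\ell}})^2.$$

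Pick each $F_{j\ell}$ independently with probability $4^{-\ell-1}$. Each coordinate lies in at most one picked set in expectation. So the largest number $\omega$ of picked sets containing a coordinate satisfies $\mathbf E\omega^2=O(\log^2n)$.

Given the picked sets, assign each coordinate to a uniformly random picked set containing it. This makes the sets disjoint. By convexity and monotonicity, the part assigned to $F$ has expected squared norm at least $X(x_F)^2/\omega^2$. Hence $\sum_{F\text{ picked}}X(x_F)^2\le\omega^2\Pi$. Taking expectations proves the claim.

Sort a family attaining $\Pi$ by norm. It has at most $n$ nonempty sets. So for some $k$ and $h$ there are disjoint sets $F_1,\dots,F_k$ with $X(x_{F_j})\ge h$ and
$$kh^2\ge\frac\Pi{1+\ln n}=\Omega\Big(\frac{\kappa(X)X(x)^2}{\log^4n}\Big).$$
Put $t=\lfloor\alpha X(x)/h\rfloor+1\le2\alpha X(x)/h$. It suffices to prove a bound of $\Omega(k/(pt^2))$, so we may assume $t\le\sqrt k$.

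Each of $t$ players inserts $x_{F_j}$ for every $j$ in their set. The stream has length at most $(t+1)U\le m$. If the sets are disjoint, the final norm is at most $X(x)$. Otherwise it is at least $th>\alpha X(x)$. So a $p$-pass $\alpha$-approximation in $S$ bits solves disjointness with $O(ptS)$ bits of communication. Hence $S=\Omega(k/(pt^2))$. ♣

**4.2 Arbitrary Inner Norms:** Suppose each $X_i$ is monotone and has an $\alpha$-approximation in $S$ bits. The lower bound supplies the structure that the algorithm needs. By Theorem 1.2,
$$\kappa(X_i)\le\kappa_0=O(\alpha^2S\log^4n).$$
So the given algorithm is also an $\alpha\sqrt{\kappa_0}$-approximation for $\widehat X_i$. Thus $X_i$ is $(\alpha,\alpha\sqrt{\kappa_0},S)$-tractable.

*Proof. [of Theorem 1.3]* Apply Proposition 3.2 with accuracy $\varepsilon/24$. Lemma 3.1 gives $\kappa(X)\le\kappa(Y)\kappa_0$. Now use Lemma 3.6 with $s=64\alpha^2\kappa(Y)\kappa_0/\varepsilon^2$. The output lies between $(1-\varepsilon/2)X(x)/\alpha$ and $X(x)$. ♣

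*Proof. [of Theorem 2.2]* Since $g_i^2\le\kappa_0f_i^2$, Proposition 3.1 applies with $B_t=\kappa_0B$. Attach an amplified $\alpha$-approximation to each start. Let $\tilde f_i$ be the largest output in block $i$, or $0$ if the block has no start. If $f_i\ge H$, some start misses updates of $X_i$-norm less than $H$. Hence $\tilde f_i\ge(f_i-H)/\alpha$.

If the assumption on $B$ fails, we can abandon a run that exceeds its space bound. The estimates still satisfy $\tilde f_i\le f_i$, which justifies trying several values of $H$. ♣

**4.3 Sampling from Point Estimates:** We combine Theorem 2.2 with the precision sampling of [3].

*Proof. [of Theorem 2.3]* We may assume that $\varepsilon$ is below a small constant. Let $F=\sum_if_i^q$. We may also assume a value $V\in[F/\varepsilon,\,4F/\varepsilon]$ is known. Indeed, we can run all powers of two in parallel and choose among them at the end using Theorem 1.3.

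Draw $\Theta(\log n)$-wise independent numbers $u_i$, uniform on a sufficiently fine grid of polynomial size in $(0,1]$. For each of the $O(\log n)$ relevant values of $\ell$, apply Theorem 2.2 to the blocks with $u_i\le2^{-\ell}$, using $H_\ell=\varepsilon(2^{-\ell}V)^{1/q}$. Since $q\le2$,
$$\mathbf E\sum_{i:\,u_i\le2^{-\ell}}\min\{1,(f_i/H_\ell)^2\}\le2^{-\ell}F/H_\ell^q\le1/\varepsilon.$$
By Fact 3.1, $B=O(\varepsilon^{-1}+\log n)$ suffices with high probability.

*Accept* block $i$ if its estimate at the largest $\ell$ with $u_i\le2^{-\ell}$ satisfies $\tilde f_i^{\,q}\ge u_iV$. At that level, $H_\ell\le2\varepsilon(u_iV)^{1/q}$. So with high probability,
$$u_iV\le\frac{f_i^q}{(1+3\varepsilon)^q}\quad\Longrightarrow\quad i\text{ is accepted}\quad\Longrightarrow\quad u_iV\le f_i^q.$$
Conditioned on $u_i$, the probability that some other block $j$ has $u_jV\le f_j^q$ is at most $F/V\le\varepsilon$. Hence $i$ is the only accepted block with probability $(1\pm O(\varepsilon))f_i^q/V\pm N^{-C'}$, where $C'$ is as large as we like.

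Run $O(\varepsilon^{-1}\log n)$ independent repetitions. Output the block from the first repetition in which exactly one block is accepted. ♣

## References

[1] N. Alon, Y. Matias, and M. Szegedy, *The space complexity of approximating the frequency moments*, In STOC, 1996.

[2] A. Andoni, K. Do Ba, and P. Indyk, *Block heavy hitters*, MIT-CSAIL-TR-2008-024, 2008.

[3] A. Andoni, R. Krauthgamer, and K. Onak, *Streaming algorithms via precision sampling*, In FOCS, 2011.

[4] A. Andoni, R. Krauthgamer, and I. Razenshteyn, *Sketching and embedding are equivalent for norms*, In STOC, 2015.

[5] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, *An information statistics approach to data stream and communication complexity*, In FOCS, 2002.

[6] M. Bellare and J. Rompel, *Randomness-efficient oblivious sampling*, In FOCS, 1994.

[7] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[8] J. Błasiok, V. Braverman, S. R. Chestnut, R. Krauthgamer, and L. F. Yang, *Streaming symmetric norms via measure concentration*, In STOC, 2017.

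[9] V. Braverman, J. Katzman, C. Seidell, and G. Vorsanger, *An optimal algorithm for large frequency moments using $O(n^{1-2/k})$ bits*, In APPROX-RANDOM, 2014.

[10] V. Braverman and R. Ostrovsky, *Approximating large frequency moments with pick-and-drop sampling*, In APPROX-RANDOM, 2013.

[11] M. Charikar, K. Chen, and M. Farach-Colton, *Finding frequent items in data streams*, Theor. Comput. Sci., 312(1):3–15, 2004.

[12] G. Cormode and S. Muthukrishnan, *Space efficient mining of multigraph streams*, In PODS, 2005.

[13] C. Estan and G. Varghese, *New directions in traffic measurement and accounting*, In SIGCOMM, 2002.

[14] A. Gronemeier, *Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness*, In STACS, 2009.

[15] P. Indyk and D. P. Woodruff, *Optimal approximations of the frequency moments of data streams*, In STOC, 2005.

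[16] R. Jayaram, D. P. Woodruff, and S. Zhou, *Streaming algorithms with few state changes*, arXiv:2406.06821, 2024.

[17] T. S. Jayram, *Hellinger strikes back: a note on the multi-party information complexity of AND*, In APPROX-RANDOM, 2009.

[18] T. S. Jayram and D. P. Woodruff, *The data stream space complexity of cascaded norms*, In FOCS, 2009.

[19] Y. Li, H. Lin, D. P. Woodruff, and Y. Zhang, *Streaming algorithms with large approximation factors*, arXiv:2207.08075, 2022.

[20] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II: Function Spaces*, Springer, 1979, Section 1.d.

[21] M. Monemizadeh and D. P. Woodruff, *1-pass relative-error $L_p$-sampling with applications*, In SODA, 2010.

[22] M. Talagrand, *Embedding subspaces of $L_1$ into $\ell_1^N$*, Proc. Amer. Math. Soc., 108(2):363–369, 1990.
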